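# GENERIC STABILITY IN SMOOTH SEMI-INFINITE PROGRAMMING UNDER CONSTRAINT QUALIFICATIONS, WITH THE EXACT SMOOTHNESS THRESHOLD FOR LINEAR PROBLEMS

Claude

*Autonomous unpublished manuscript*

We consider semi-infinite programs in $n\ge2$ variables, with data of class $C^k$ and a compact $m$-dimensional manifold or cube of indices. The constraints are fixed, and the objective is perturbed by a linear term. If $k\ge\max\{1,n-2\}m+2$, then for almost every perturbation each local minimizer satisfying the Mangasarian–Fromovitz qualification is stable: it has uniform quadratic growth and is a Lipschitz function of the perturbation. For linear programs under Slater's qualification, with $k\ge2$, this conclusion is guaranteed if, and only if, $k\ge\max\{m,(n-2)m-1\}$. For convex programs with a bounded feasible set and the smoothness above, Lagrangian regularity or the Farkas–Minkowski qualification yields an open dense set of stable objectives. Under the latter qualification this set may fail to have full measure, even for $C^\infty$ data.

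*Key words:* Semi-Infinite Programming, Constraint Qualifications, Tilt Stability, Second-Order Conditions, Sard's Theorem, Convex Hulls.

## 1. Introduction

For $u\in\mathbb R^n$, consider the semi-infinite programming problem (SIP)

$$\begin{aligned}&\text{Inf}\quad \psi_u(x):=\psi(x)-u'x\\ &\text{s.t.}\quad f(t,x)\le0,\ t\in T,\end{aligned}\tag{P$_u$}$$

with feasible set $S$. We refer to the vector $u$ as the objective.

López and Vercher [11] studied three qualifications under which an optimum of a convex SIP yields a Lagrangian saddlepoint: Lagrangian regularity, the Farkas–Minkowski (F–M) qualification, and Slater's qualification. They also drew attention to the use that can be made of the way in which the constraints depend on the index. Under Slater's qualification, continuous dependence is enough to produce multipliers. It is not enough to make the solution behave well, even for most objectives. We ask what dependence on the index is needed for that.

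The classical approach to second-order conditions and stability is the local reduction of Hettich and Jongen [5]. It requires the active indices to be nondegenerate maximizers of $f(\cdot,x)$. Second-order conditions under weaker hypotheses are developed in [3].

Nondegeneracy assumptions are usually justified by perturbing the constraints. Spingarn and Rockafellar [16] do this for finite programs, varying the right-hand sides together with the objective. Jongen and Zwier [7] treat SIP with a generic constraint function. Such results give no information on a prescribed system of constraints. The Sard theorems of [1] concern critical levels of nonsmooth functions, rather than stability of solutions.

For a prescribed compact convex $S$, Bolte, Daniilidis and Lewis [2] deduce from Alexandrov's theorem that almost every linear objective has quadratic growth at its optimum. The growth need not persist for neighbouring objectives, and the solution map may be nowhere locally Lipschitz (see the example in the introduction of [4]). Generic stability is obtained in [2] for semialgebraic, and more generally tame, sets. Drusvyatskiy, Ioffe and Lewis [4] remove convexity from that result. These two papers are the closest to ours. Their proofs use finite stratifications, which are not available for general smooth data.

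Here we prove generic stability for prescribed smooth constraints, with no assumption of tameness and no restriction on the set of active indices. Let the data be of class $C^k$, let $\dim T=m$, and let $n\ge2$.

(a) If $k\ge\max\{1,n-2\}m+2$, then for almost every $u$ every local minimizer of $(\mathrm P_u)$ that satisfies the Mangasarian–Fromovitz qualification is stable. Convexity is not required.

(b) For linear SIP under Slater's qualification, and $k\ge2$, the conclusion holds for all systems if, and only if,

$$k\ge\max\{m,\ (n-2)m-1\}.$$

(c) For convex SIP with $S$ bounded and the smoothness in (a) or (b), Lagrangian regularity of all feasible points, or the F–M qualification, makes the stable objectives open and dense. There is a linear F–M system of class $C^\infty$ whose unstable objectives have positive measure.

Thus the necessary smoothness grows with the number of decision variables, even when $T$ is an interval. For nonlinear problems the order in (a) exceeds the necessary one by at most three; we do not determine the exact order in that case.

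Section 2 contains the definitions and the results quoted from the literature. In Section 3 we prove a theorem of Sard type along maps that are only once differentiable, and apply it to the multipliers, with no constraint qualification. Section 4 derives the stability theorems. Section 5 constructs the systems that show the threshold in (b) to be exact.

For the qualifications compared in [11], the outcome is a difference between category and measure. With enough smoothness and a bounded feasible set, the F–M qualification controls the unstable objectives in the first sense, and Slater's qualification controls them in both.

## 2. Notation and preliminary results

Throughout, $n\ge2$, $m\ge1$ and $k\ge2$. The index set $T$ is a compact $C^\infty$ manifold of dimension $m$, without boundary and not necessarily connected. The functions $\psi:\mathbb R^n\to\mathbb R$ and $f:T\times\mathbb R^n\to\mathbb R$ are of class $C^k$, and $S\neq\emptyset$. Our stability theorems also apply to $T=[0,1]^m$, since this cube is the image of the $m$-torus under

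$$\sigma(t):=(\sin^2t_1,\dots,\sin^2t_m).$$

The problem is *convex* if $\psi$ and all the $f(t,\cdot)$ are convex. It is *linear* if $\psi=0$ and $f(t,x)=a(t)'x-b(t)$. A prime denotes transposition. "Null" and "almost every" refer to Lebesgue measure.

We say that *condition* (D) holds if one of the following is true:

(D1) $k\ge\max\{1,n-2\}m+2$;

(D2) the problem is linear and $k\ge\max\{2,m,(n-2)m-1\}$.

For $x\in S$ let $T(x):=\{t\in T\mid f(t,x)=0\}$. An active index maximizes $f(\cdot,x)$, so $\nabla_tf(t,x)=0$ for $t\in T(x)$.

A *multiplier* for $(u,x)$ is a finitely supported $\lambda:T(x)\to\mathbb R_+$ such that

$$u=\nabla\psi(x)+\sum_t\lambda_t\nabla_xf(t,x).$$

Its *mass* is $\sum_t\lambda_t$. It is *basic* if the gradients with $\lambda_t>0$ are linearly independent. By Carathéodory's theorem, the support of any multiplier contains the support of a basic one. It also contains the support of a multiplier with the same mass and at most $n+1$ positive components. In a convex problem, $\lambda$ is a multiplier exactly when $(x,\lambda)$ is a Lagrangian saddlepoint, and all optimal solutions have the same multipliers.

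The *Mangasarian–Fromovitz* (M–F) *qualification* holds at $\bar x\in S$ if some $d$ satisfies $\nabla_xf(t,\bar x)'d<0$ for all $t\in T(\bar x)$. *Slater's qualification* requires a point $x^0$ with $f(t,x^0)<0$ for all $t$. In a convex problem it implies the M–F qualification at every feasible point.

**Definition 2.1.** A local minimizer $\bar x$ of $(\mathrm P_u)$ is *stable* if there are a closed neighbourhood $X$ of $\bar x$, a number $\alpha>0$, and points $x(\tilde u)\in S\cap X$, defined for $\tilde u$ near $u$, such that $x(u)=\bar x$ and

$$\psi_{\tilde u}(y)\ge\psi_{\tilde u}(x(\tilde u))+\alpha\|y-x(\tilde u)\|^2\quad\text{for all }y\in S\cap X.\tag{1}$$

This is uniform quadratic growth [3, 4]. Adding two inequalities (1) shows that $x(\cdot)$ is Lipschitz with constant $1/(2\alpha)$. Hence $\bar x$ is tilt stable in the sense of [13].

In a convex problem we call $u$ a *stable objective* if $(\mathrm P_u)$ has a stable minimizer. The stable objectives form an open set, and each of them has a unique optimal solution.

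We shall use four known theorems.

**Theorem 2.2** (Sard [15]). *The critical values of a $C^l$ map from a $\nu$-dimensional manifold into $\mathbb R^n$ form a null set if $l\ge\max\{1,\nu-n+1\}$.*

**Theorem 2.3** (Alexandrov; see [14, Chapter 13]). *Let $V:\mathbb R^n\to\mathbb R$ be convex. For almost every $u$, $V$ is differentiable at $u$ and there is a symmetric positive semidefinite matrix $H$ such that*

$$V(u+d)=V(u)+\nabla V(u)'d+\tfrac12d'Hd+o(\|d\|^2),$$

*and $\nabla V(u+d)=\nabla V(u)+Hd+o(\|d\|)$ at the points $u+d$ where $\nabla V$ exists.*

**Theorem 2.4** (Kurdyka [9]; with parameters, Kurdyka and Parusiński [10]). *For each semialgebraic family of bounded subsets of a Euclidean space there is a constant $M$ with the following property. Every member is a union of at most $M$ pieces, and any two points $y,\tilde y$ of a piece can be joined within it by an arc of length at most $M\|y-\tilde y\|$.*

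**Theorem 2.5** (Marstrand and Mattila; see [12, Chapters 8 and 9]). *A compact subset of a Euclidean space with Hausdorff dimension greater than $1$ has a projection of positive length on almost every line through the origin. The Hausdorff dimension of a product of compact sets is at least the sum of their dimensions.*

## 3. Second-order conditions for almost all objectives

Let $D\subset\mathbb R^n$ be an arbitrary set. We say that $w:D\to\mathbb R^p$ has derivative $W$ on $D$ if, for each $u\in D$,

$$w(\tilde u)=w(u)+W(u)(\tilde u-u)+o(\|\tilde u-u\|)\quad\text{as }\tilde u\to u\text{ in }D.$$

The next two lemmas allow an equation to be differentiated along such a map, although its other unknowns may depend on $u$ in a completely irregular way. Replacing a smooth function by Taylor polynomials and estimating semialgebraic sets of nearly critical points is Yomdin's method [18].

**Lemma 3.1.** *Let $w$ have derivative $W$ on $D$. Let $q(w,z)$ be a real function of class $C^l$, $l\ge1$, on an open set $\Omega\subset\mathbb R^p\times\mathbb R^\nu$, $\nu\geq 0$. Suppose that either*

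(i) *$l\ge\nu+1$, or*

(ii) *$l\ge\nu$, $\Omega=\mathbb R^p\times\Omega_0$, and $q(w,z)=w'a(z)$.*

*Then, for almost every $u\in D$, the equality $W(u)'\nabla_wq=0$ holds at every point $(w(u),z)\in\Omega$ where $q=0$ and $\nabla_zq=0$.*

**Proof.** Let $E$ be the set where the conclusion fails. For $u\in E$ choose a point $z(u)$ at which it fails, and put $g(u):=\nabla_wq(w(u),z(u))$.

Choose a rational vector $c\ne0$ close to $W(u)'g(u)$ and an integer $A>\|W(u)\|$. Then

$$\|w(\tilde u)-w(u)\|\le A\|\tilde u-u\|,\qquad |g(u)'(w(\tilde u)-w(u))-c'(\tilde u-u)|\le\tfrac14\|c\|\,\|\tilde u-u\|\tag{2}$$

for all $\tilde u\in D$ within some positive rational distance of $u$. After splitting $E$ into countably many parts, we may therefore assume that (2) holds for all $u,\tilde u\in E$, with $c$ and $A$ fixed. We may also assume that $E$ is bounded and that the points $(w(u),z(u))$ stay in a compact subset of $\Omega$.

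Consider case (i). For small $\rho>0$, group the points of $E$ according to the cube of side $\rho$, in a grid of $\mathbb R^n\times\mathbb R^\nu$, that contains $(u,z(u))$. There are $O(\rho^{-n-\nu})$ groups. For each group the points $(w(u),z(u))$ lie in a box of diameter $O(\rho)$. Let $P$ be the Taylor polynomial of $q$ of degree $l$ at the centre of this box. There is $\varepsilon=\varepsilon(\rho)>0$, common to all the boxes and tending to $0$ with $\rho$, such that on the box

$$|q-P|\le\varepsilon\rho^l,\qquad\|\nabla_zq-\nabla_zP\|\le\varepsilon\rho^{l-1},\qquad\|\nabla_wP-g(u)\|\le\varepsilon\tag{3}$$

for every $u$ in the group. Define

$$Y:=\{(w,\rho^{l-1}z)\mid (w,z)\text{ is in the box and }\|\nabla_zP(w,z)\|\le\varepsilon\rho^{l-1}\}.$$

This set contains $(w(u),\rho^{l-1}z(u))$ for each $u$ in the group. All the sets $Y$ belong to one semialgebraic family, independent of $\rho$. The pieces given by Theorem 2.4 divide each group into at most $M$ classes.

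Let $u,\tilde u$ belong to one class. In the rescaled variables $(w,\rho^{l-1}z)$, the function $P-g(u)'w$ has gradient of norm at most $2\varepsilon$ on $Y$. Also $|P|\le\varepsilon\rho^l$ at the two points associated with $u$ and $\tilde u$. Integrating along the arc of Theorem 2.4 gives

$$|g(u)'(w(\tilde u)-w(u))|\le2\varepsilon\rho^l+2\varepsilon M\big(A\|\tilde u-u\|+\sqrt\nu\,\rho^l\big).$$

By (2), for small $\rho$,

$$|c'(\tilde u-u)|\le\tfrac12\|c\|\,\|\tilde u-u\|+O(\varepsilon\rho^l).\tag{4}$$

This inequality extends to the closure of the class. Hence that closure meets each line parallel to $c$ in a set of diameter $O(\varepsilon\rho^l)$. It lies in a cube of side $\rho$, so its measure is $O(\varepsilon\rho^{l+n-1})$. Summing over the classes, the outer measure of $E$ is $O(\varepsilon\rho^{l-\nu-1})$, which tends to $0$.

In case (ii), group the points only according to the cube of side $\rho$ that contains $z(u)$. Take as box the product of this cube with a fixed box containing $w(E)$. Form $P$ by replacing $a$ with its Taylor polynomial of degree $l$. Then (3) and (4) hold as before. There are now $O(\rho^{-\nu})$ classes, each of outer measure $O(\varepsilon\rho^l)$, and the sum again tends to $0$. ∎

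**Lemma 3.2.** *Let $w$ have derivative $W$ on $D$. Let $\Theta(w,z)$ be a vector function of class $C^l$ on an open subset of $\mathbb R^p\times\mathbb R^\nu$, with partial Jacobians $\Theta_w$ and $\Theta_z$. Let $0\le j\le\nu$ and $l\ge\nu-j+1$. Then, for almost every $u\in D$,*

$$\operatorname{range}(\Theta_wW(u))\subset\operatorname{range}\Theta_z$$

*at every zero $(w(u),z)$ of $\Theta$ where $\operatorname{rank}\Theta_z\ge j$.*

**Proof.** Fix $r\ge j$. Near a zero where $\Theta_z$ has rank $r$, we can solve $r$ of the equations for $r$ of the unknowns. This gives $z^1=\varphi(w,z^2)$, with $\varphi$ of class $C^l$ and $z^2\in\mathbb R^{\nu-r}$. Countably many such neighbourhoods cover the zeros of rank $r$.

Substitute $\varphi$ in any remaining component of $\Theta$. The resulting function $q(w,z^2)$ satisfies $q=0$ and $\nabla_{z^2}q=0$ at the zeros of rank $r$. By Lemma 3.1(i), for $u$ outside a null set, $W(u)'\nabla_wq=0$ at all such zeros with first coordinate $w(u)$, and for all these components. For any $d$, the vector $\zeta:=(\varphi_wW(u)d,0)$ then satisfies $\Theta_wW(u)d+\Theta_z\zeta=0$. ∎

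Let $x\in S$ and $t\in T(x)$. In a chart around $t$, write

$$A_t:=\nabla^2_{xx}f(t,x),\qquad B_t:=\nabla^2_{xt}f(t,x),\qquad C_t:=\nabla^2_{tt}f(t,x),$$

and put

$$\kappa_t(v):=\sup_{\tau\in\mathbb R^m}\{v'A_tv+2v'B_t\tau+\tau'C_t\tau\}\in\ ]-\infty,+\infty].$$

Since $\nabla_tf(t,x)=0$, this value does not depend on the chart. When finite, the supremum is attained.

**Definition 3.3.** A multiplier $\lambda$ for $(u,x)$ is *strong* if

$$Q_\lambda(v):=v'\nabla^2\psi(x)v+\sum_{\lambda_t>0}\lambda_t\kappa_t(v)>0$$

for every $v\neq0$ orthogonal to all the gradients $\nabla_xf(t,x)$ with $\lambda_t>0$.

When the $C_t$ are negative definite, this is the strong second-order condition for the reduced problem of [5]. Here they may be singular.

**Theorem 3.4.** *Assume* (D). *There is a null set $N\subset\mathbb R^n$ such that, if $u\notin N$ and $\bar x$ is a local minimizer of $(\mathrm P_u)$, at least one of the following holds:*

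(I) *$\bar x$ is stable, and the map $x(\cdot)$ in* (1) *is constant;*

(II) *every basic multiplier for $(u,\bar x)$ is strong.*

**Proof.** A local minimizer of $(\mathrm P_u)$ lies in the interior of a closed ball $X$, with rational centre and radius, such that it minimizes $\psi_u$ on $S\cap X$. It is therefore enough to treat one such ball. Define

$$V(u):=\max\{u'y-\psi(y)\mid y\in S\cap X\}.$$

This function is convex and Lipschitz, and every maximizer is a subgradient. Let $D$ be the set of full measure given by Theorem 2.3. For $u\in D$ the maximizer is unique and equals $x(u):=\nabla V(u)$. The map $x(\cdot)$ has derivative $H=H(u)$ on $D$.

For each $u\in D$ there is $c_1>0$ with $V(u+d)\le V(u)+x(u)'d+c_1\|d\|^2$ for all $d$. Taking $d=(y-x(u))/(2c_1)$, we get

$$\psi_u(y)\ge\psi_u(x(u))+\|y-x(u)\|^2/(4c_1)\quad\text{for all }y\in S\cap X,\tag{5}$$

as in [2]. The constant depends on $u$.

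For $y\in S\cap X$, let $F_y$ be the closed convex set of those $u$ for which $y$ is a maximizer. On the interior of $F_y$ we have $\nabla V=y$. These interiors are thus disjoint, and only countably many are nonempty. We discard the boundaries of the corresponding sets $F_y$, which are null.

Suppose that $u$ is interior to $F_{x(u)}$. For some $\delta>0$ and all $\tilde u$ near $u$, the closed ball of radius $\delta$ about $\tilde u$ lies in $F_{x(u)}$. Hence $\psi_{\tilde u}(y)\ge\psi_{\tilde u}(x(u))+\delta\|y-x(u)\|$ on $S\cap X$. Since $X$ is bounded, (I) follows.

From now on $F_{x(u)}$ has empty interior. Consider a basic multiplier for $(u,x(u))$, with support $t_1,\dots,t_j$ and positive components $\lambda_1,\dots,\lambda_j$. We use a finite atlas of $T$, and write $A_i,B_i,C_i,\kappa_i$ for the objects associated with $t_i$. If $j=n$, the multiplier is trivially strong. In each remaining case we discard a null set that does not depend on the multiplier.

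*Case $j\le n-2$, under* (D1). Put $z:=(t_1,\dots,t_j,\lambda_1,\dots,\lambda_j)$ and

$$L(x,z):=\psi(x)+\sum_i\lambda_if(t_i,x),\qquad\Theta(x,u,z):=(\nabla_xL-u,\ \nabla_zL).$$

Our multiplier gives a zero of $\Theta$ with $\operatorname{rank}\Theta_z\ge j$. The map $\Theta$ is of class $C^{k-1}$, and $k-1\ge jm+1$. Apply Lemma 3.2 with $w(u)=(x(u),u)$. Outside a null set, for every $d\in\mathbb R^n$ there is $\zeta$ such that

$$\nabla^2L\begin{bmatrix}Hd\\ \zeta\end{bmatrix}=\begin{bmatrix}d\\0\end{bmatrix}.\tag{6}$$

Let $v$ be orthogonal to the $j$ gradients, with $Q_\lambda(v)\le0$. The supremum over $\zeta$ of the quadratic form of $\nabla^2L$ at $(v,\zeta)$ equals $Q_\lambda(v)$. It is attained at some $\zeta^0$. Hence, for some $p\in\mathbb R^n$,

$$\nabla^2L\begin{bmatrix}v\\ \zeta^0\end{bmatrix}=\begin{bmatrix}p\\0\end{bmatrix},\qquad v'p=Q_\lambda(v)\le0.$$

By (6) and the symmetry of $\nabla^2L$, we have $v'd=p'Hd$ for all $d$. So $v=Hp$ and $p'Hp\le0$. Since $H$ is positive semidefinite, $v=0$. The multiplier is strong.

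*Case $j\le n-2$, under* (D2). Here $A_i=0$, $B_i$ is the Jacobian of $a$ at $t_i$, and $\kappa_i\ge0$. If the multiplier is not strong, some $v\ne0$ satisfies $v'a(t_i)=0$ and $\kappa_i(v)=0$ for all $i$. Therefore

$$v'a(t_i)=0,\qquad v'B_i=0,\qquad i=1,\dots,j.\tag{7}$$

This makes $u$ a critical value of the map $(t_1,\dots,t_j,\lambda)\mapsto\sum_i\lambda_ia(t_i)$. These values form a null set by Theorem 2.2, because

$$j(m+1)-n+1\le(n-2)m-1\le k.$$

*Case $j=n-1$.* The preceding arguments would require too many derivatives. We shall show that the hyperplane spanned by the gradients can be differentiated with respect to $u$. The indices can then be treated one at a time.

Write $\bar x=x(u)$. For $0\le\mu_i\le2\lambda_i$ put $u_\mu:=\nabla\psi(\bar x)+\sum_i\mu_i\nabla_xf(t_i,\bar x)$. Taylor's formula for $\psi+\sum_i\mu_if(t_i,\cdot)$ gives

$$\psi_{u_\mu}(y)\ge\psi_{u_\mu}(\bar x)-c_2\|y-\bar x\|^2\quad\text{for all }y\in S\cap X,$$

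with $c_2$ independent of $\mu$. Together with (5), this shows that $(1-\theta)u+\theta u_\mu\in F_{\bar x}$ for some $\theta>0$ and all these $\mu$. Thus $F_{\bar x}$ contains a relatively open $(n-1)$-dimensional disc centred at $u$ and parallel to the span of the gradients. As $F_{\bar x}$ is convex and has empty interior, that span is determined by $u$.

Let $\xi(u)\ne0$ be a normal vector to the span. Then

$$\xi(u)'\nabla_xf(t_i,x(u))=0,\qquad\xi(u)'\big(u-\nabla\psi(x(u))\big)=0.\tag{8}$$

Split the set of objectives under consideration into countably many parts, each with the following properties:

- one fixed coordinate of $\xi$ has the largest absolute value, and is normalized to $1$;
- the discs have radius at least a fixed $r>0$;
- the part has diameter less than $r/(2\sqrt n)$.

We claim that $\xi$ is Lipschitz on each part. Let $u,\tilde u$ belong to it. If $x(u)=x(\tilde u)$, then $\xi(u)=\xi(\tilde u)$. Otherwise consider the affine function $e\mapsto\psi_e(x(\tilde u))-\psi_e(x(u))$. It is nonnegative on the disc at $u$ and positive at its centre, so it is positive on the whole open disc. It is nonpositive on the disc at $\tilde u$. The two discs are therefore disjoint.

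Regard the discs as graphs of affine functions of the other $n-1$ coordinates. Both functions are defined on the ball of radius $r/(2\sqrt n)$ about the projection of $u$. Their difference does not vanish on this ball, and at the centre it is at most $\sqrt n\,\|\tilde u-u\|$ in absolute value. Their gradients thus differ by at most $2n\|\tilde u-u\|/r$, which proves the claim.

Extend $\xi$ from the part to a Lipschitz map on $\mathbb R^n$. By Rademacher's theorem, after discarding a null set, $\xi$ has a derivative $\Xi$ on the part. Lemma 3.1(i) with $\nu=0$, applied to the second equation in (8), gives almost everywhere

$$\Xi'\big(u-\nabla\psi(\bar x)\big)+\xi-H\nabla^2\psi(\bar x)\xi=0.\tag{9}$$

Suppose that the multiplier is not strong, that is, $Q_\lambda(\xi)\le0$.

Under (D2), the relations (7) hold with $v=\xi$. Since $k\ge m$, Lemma 3.1(ii) applies to $q(\xi,t)=\xi'a(t)$. Outside a null set it gives $\Xi'a(t_i)=0$ for each $i$. Hence $\Xi'u=0$, and (9) gives $\xi=0$, a contradiction.

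Under (D1), note that $V$ is affine on the disc. So $H$ vanishes on the hyperplane orthogonal to $\xi$, and $H\xi=h\xi$ for some $h\ge0$. Since $k-1\ge m+1$, Lemma 3.2 applies to

$$\Theta(x,\xi,t):=\big(\nabla_tf(t,x),\ \xi'\nabla_xf(t,x)\big),$$

with $w(u)=(x(u),\xi(u))$ and no restriction on the rank. We use its conclusion in the direction $\xi$. Outside a null set there are vectors $\tau_i$ such that

$$hB_i'\xi+C_i\tau_i=0,\qquad(\Xi\xi)'\nabla_xf(t_i,\bar x)+h\xi'A_i\xi+\xi'B_i\tau_i=0.\tag{10}$$

Each $\kappa_i(\xi)$ is finite. It is attained at some $\tau_i^0$ with $C_i\tau_i^0=-B_i'\xi$, and it equals $\xi'A_i\xi+\xi'B_i\tau_i^0$. The first equation in (10) gives

$$\xi'B_i\tau_i=-(\tau_i^0)'C_i\tau_i=h\,\xi'B_i\tau_i^0.$$

The second then becomes $(\Xi\xi)'\nabla_xf(t_i,\bar x)=-h\kappa_i(\xi)$. Multiply by $\lambda_i$, sum over $i$, and substitute in the scalar product of (9) with $\xi$. We obtain

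$$\|\xi\|^2=hQ_\lambda(\xi)\le0,$$

again a contradiction. ∎

**Remark.** In the linear case, applying Theorem 2.2 directly to $j=n-1$ would require $k\ge(n-1)m$. The disjointness of the discs lowers the requirement for this case to $k\ge m$.

## 4. Stability under local and global constraint qualifications

Theorem 3.4 does not assert that multipliers exist. To obtain stability we need them to exist, with bounded mass, for all nearby objectives.

**Lemma 4.1.** *Let $\bar x$ be a local minimizer of $(\mathrm P_u)$. Suppose that*

(i) *for $\tilde u$ near $u$, every local minimizer of $(\mathrm P_{\tilde u})$ near $\bar x$ has a multiplier whose mass is at most a fixed constant, and*

(ii) *every multiplier for $(u,\bar x)$ is strong.*

*Then $\bar x$ is stable.*

**Proof.** We claim that there are $\alpha,r>0$ such that

$$\psi_{\tilde u}(y)\ge\psi_{\tilde u}(x)+\alpha\|y-x\|^2\tag{11}$$

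whenever $\|\tilde u-u\|\le r$, $x$ is a local minimizer of $(\mathrm P_{\tilde u})$, $y\in S$, and both $x$ and $y$ are within distance $r$ of $\bar x$.

Otherwise there are $u^s\to u$, local minimizers $x^s\to\bar x$ of $(\mathrm P_{u^s})$, and feasible points $y^s=x^s+h_sv^s$, with $h_s\downarrow0$ and $\|v^s\|=1$, such that

$$\limsup_s\ h_s^{-2}\big[\psi_{u^s}(y^s)-\psi_{u^s}(x^s)\big]\le0.$$

Choose multipliers for $(u^s,x^s)$ of bounded mass, with at most $n+1$ indices $t_i^s$ and components $\lambda_i^s$. Along a subsequence the number of indices is constant, and $t_i^s\to t_i$, $\lambda_i^s\to\lambda_i$, $v^s\to v$. The limits define a multiplier $\lambda$ for $(u,\bar x)$.

Take arbitrary $\tau_i\in\mathbb R^m$ and $\beta_i\in\mathbb R$, with $\beta_i=0$ when $\lambda_i=0$. In charts around the $t_i$, feasibility gives, for large $s$,

$$\psi_{u^s}(y^s)\ge\psi_{u^s}(y^s)+\sum_i(\lambda_i^s+h_s\beta_i)\,f(t_i^s+h_s\tau_i,\ y^s).$$

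Expand the right-hand side to second order. Both $f$ and $\nabla_tf$ vanish at $(t_i^s,x^s)$, and the remaining first-order terms cancel by the multiplier equation. In the limit,

$$v'\nabla^2\psi(\bar x)v+\sum_i\lambda_i\big(v'A_iv+2v'B_i\tau_i+\tau_i'C_i\tau_i\big)+2\sum_i\beta_i\nabla_xf(t_i,\bar x)'v\le0.$$

Varying the $\beta_i$ shows that $v$ is orthogonal to the gradients with $\lambda_i>0$. Varying the $\tau_i$ gives $Q_\lambda(v)\le0$. This contradicts (ii), and the claim follows.

Let $X$ be the closed ball of radius $r$ about $\bar x$. By (11), $\bar x$ is the only minimizer of $\psi_u$ on $S\cap X$. For $\tilde u$ near $u$, the minimizers of $\psi_{\tilde u}$ on this compact set are therefore interior to $X$. They are local minimizers of $(\mathrm P_{\tilde u})$, and (11) gives (1). ∎

**Lemma 4.2.** *Suppose that the problem is convex, or that the* M–F *qualification holds at $\bar x$. If every basic multiplier for $(u,\bar x)$ is strong, then every multiplier for $(u,\bar x)$ is strong.*

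**Proof.** Let $\lambda$ be a multiplier that is not strong, and let $v$ violate Definition 3.3. The multipliers $\mu$ supported in the support of $\lambda$ form a polyhedron. On it, $\mu\mapsto Q_\mu(v)$ is finite and affine.

Under the M–F qualification this polyhedron is bounded. Hence $Q_\mu(v)\le0$ at some vertex, and vertices are basic multipliers.

In the convex case all the terms of $Q_\lambda(v)$ are nonnegative, so they all vanish. Then $Q_\mu(v)=0$ on the whole polyhedron, which contains a basic multiplier. ∎

**Theorem 4.3.** *Assume* (D). *For almost every $u$, every local minimizer of $(\mathrm P_u)$ that satisfies the* M–F *qualification is stable. In particular, if the problem is convex, $S$ is bounded and Slater's qualification holds, then the unstable objectives form a closed null set.*

**Proof.** Let $u\notin N$, and let $\bar x$ be such a minimizer. By compactness of $T$ there are $d$ and $\delta>0$ such that $\nabla_xf(t,x)'d\le-\delta$ for all feasible $x$ near $\bar x$ and all $t\in T(x)$.

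By John's necessary condition [6], any local minimizer $x$ of $(\mathrm P_{\tilde u})$ near $\bar x$ then has a multiplier. Its mass is at most $|(\tilde u-\nabla\psi(x))'d|/\delta$. So hypothesis (i) of Lemma 4.1 holds.

In alternative (I) of Theorem 3.4 there is nothing more to prove. In alternative (II), apply Lemmas 4.2 and 4.1. ∎

We turn to the weaker qualifications. For a convex problem, every optimal solution of every $(\mathrm P_u)$ has a multiplier if all feasible points are Lagrangian regular [11, Lemma 3.4], or if the F–M qualification holds [11, Theorem 4.3]. We need only this consequence.

**Theorem 4.4.** *Assume* (D). *Suppose that the problem is convex, that $S$ is bounded, and that every $(\mathrm P_u)$ has a Lagrangian saddlepoint. Then the stable objectives form an open dense subset of $\mathbb R^n$.*

**Proof.** Let $U_i$ be the set of objectives that have a multiplier of mass at most $i$. Such a multiplier can be chosen with at most $n+1$ indices. Since $S$ and $T$ are compact, $U_i$ is closed. The sets $U_i$ cover $\mathbb R^n$, so by Baire's theorem the union of their interiors is dense.

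Let $u$ be interior to some $U_i$, with $u\notin N$. Hypothesis (i) of Lemma 4.1 holds, because all optimal solutions of a convex problem have the same multipliers. Theorem 3.4 and Lemmas 4.2 and 4.1 show that $u$ is stable. These objectives are dense, and openness was noted in Section 2. ∎

## 5. The exact threshold for linear systems

We construct the examples as polars of convex hulls. A boundary point of a convex body is *singular* if it lies on more than one supporting hyperplane.

**Lemma 5.1.** *Let $K\subset\mathbb R^n$ be the convex hull of the images of $[0,1]^m$ under finitely many $C^k$ maps $a_i$. Suppose that $K$ has an interior point $p$, and that the closure of its singular points has positive $(n-1)$-dimensional measure. Then on any $T$ there is a $C^k$ system $\{a(t)'x\le1,\ t\in T\}$, with bounded feasible set, whose unstable objectives have positive measure.*

**Proof.** Let $\theta:\mathbb R^m\to[0,1]$ be smooth, compactly supported, and equal to $1$ on $[0,\pi]^m$. Choose disjoint coordinate patches of $T$, each diffeomorphic to $\mathbb R^m$. Put $a:=\theta\cdot(a_i\circ\sigma-p)$ on the $i$th patch, and $a:=0$ elsewhere. The convex hull of $a(T)$ is $K-p$. Hence $S$ is the polar of $K-p$, and it is bounded.

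Let $y$ be a boundary point of $K$ and $c>0$. The optimal solutions for $u=c(y-p)$ correspond to the supporting hyperplanes of $K$ at $y$. If $y$ is singular, the solution is not unique, and $u$ is unstable. The unstable objectives form a closed set, so $u$ is also unstable when $y$ is a limit of singular points.

Finally, the map $(c,y)\mapsto c(y-p)$ is locally bi-Lipschitz from $]0,\infty[\,\times\,\partial K$ onto $\mathbb R^n\setminus\{0\}$. These objectives therefore have positive measure. ∎

The next lemma is a version of Whitney's construction [17]. A *plateau* of a function on $\mathbb R^\nu$ is a nonempty open subset of $]0,1[^\nu$ on which the function is constant.

**Lemma 5.2.** *Let $\nu\ge1$. There are $C^k$ functions $g:\mathbb R^\nu\to[0,1]$ for which the closure of the set of plateau values has Hausdorff dimension at least $\min\{1,\nu/k\}-\epsilon$, for any prescribed $\epsilon>0$. If $\nu>k$, this closure can be $[0,1]$.*

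**Proof.** For a large integer $M$ put $L:=(3M)^k+1$ and $R:=\min\{L,M^\nu\}$.

Start with $[0,1]^\nu$. Given a cube, divide it into $M^\nu$ equal subcubes, and shrink each about its centre by the factor $3$. Call the resulting cubes its children. Label the children $Q$ with digits $d(Q)\in\{0,\dots,R-1\}$, using every digit.

Let $\chi_Q$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to $1$ on $Q$ and supported in the concentric cube of twice the side. Put

$$g:=\sum_{j\ge1}L^{-j}\sum_{Q\text{ of generation }j}d(Q)\chi_Q.$$

Within a generation the supports are disjoint. The $j$th term thus has $C^k$ norm $O(((3M)^k/L)^j)$, and $g$ is of class $C^k$.

On the part of a cube outside the doubled children, $g$ is constant. So every finite expansion in base $L$ with digits less than $R$ is a plateau value. The closure of these expansions has dimension $\log R/\log L$, which tends to $\min\{1,\nu/k\}$ as $M\to\infty$. If $\nu>k$, then $R=L$ for large $M$. ∎

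We can now prove the main result on linear systems.

**Theorem 5.3.** *Let $n\ge2$, $m\ge1$ and $k\ge2$, and fix $T$. The following are equivalent.*

(I) *For every linear SIP of class $C^k$ on $T$ that satisfies Slater's qualification, and almost every $u$, every optimal solution of $(\mathrm P_u)$ is stable.*

(II) *$k\ge\max\{m,(n-2)m-1\}$.*

*If* (II) *fails, there is a counterexample to* (I) *with $b\equiv1$ and $S$ bounded.*

**Proof.** Theorem 4.3 shows that (II) implies (I).

For the converse, fix a compact, perfect, nowhere dense set $J\subset\,]0,1[$ of positive length. Its *gaps* are the bounded components of its complement. Every neighbourhood of a point of $J$ contains infinitely many gaps. Write $e(s):=(\cos s,\sin s)'$. By a *bump* we mean a smooth, compactly supported function with values in $[0,1]$ that attains the value $1$.

*Case $k<m$.* First let $n=2$. By Lemma 5.2, take $g$ on $\mathbb R^m$ with plateau values dense in $[0,1]$. Choose a plateau value $s_l$ in the $l$th gap, and let $\delta_l$ be its distance to $J$. Let $\chi_l$ be a bump supported in a plateau with value $s_l$. Define

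$$a_1(t):=\Big(1+\sum_l\eta_l\chi_l(t)\Big)e(g(t)).$$

The numbers $\eta_l>0$ tend to $0$ so fast that the series converges in $C^k$, and they satisfy $(1+\eta_l)\cos\delta_l\le1$.

Let $K$ be the convex hull of $a_1([0,1]^m)$. It is also the convex hull of the arc $e([0,1])$ and the points $p_l:=(1+\eta_l)e(s_l)$. The arc and the points $p_{l^*}$, $l^*\ne l$, lie in the half-plane $e(s_l)'z\le1$, while $e(s_l)'p_l>1$. Hence $p_l$ is singular. These points accumulate at every point of $e(J)$, so Lemma 5.1 applies.

For $n>2$, add the constraints $\pm\theta(t)x_i\le1$, $i=3,\dots,n$, on further patches of $T$. The feasible set becomes the product of the planar one with a cube. An objective is then unstable whenever its first two coordinates form a limit of planar objectives with several solutions. Such objectives have positive measure.

*Case $m\le k<(n-2)m-1$.* Here $n\ge4$. Put $q:=n-3$. By Lemma 5.2, choose $g$ on $\mathbb R^m$ and $g_0$ on $\mathbb R^{m-1}$ so that the closures $\Gamma$ and $\Gamma_0$ of their plateau values satisfy

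$$\dim\Gamma_0+q\dim\Gamma>1.\tag{12}$$

This is possible because $(m-1+qm)/k>1$. If $m=1$, we take $g_0=0$ on the one-point space $\mathbb R^0$, regarded as a plateau.

Choose a sequence $(\gamma_0^l,\gamma_1^l,\dots,\gamma_q^l,s_l)$ such that:

- $\gamma_0^l$ is a plateau value of $g_0$, and the other $\gamma_i^l$ are plateau values of $g$;
- the $s_l$ are midpoints of distinct gaps, whose lengths we call $4\delta_l$;
- every point of $\Gamma_0\times\Gamma^q\times J$ is a cluster point of the sequence.

To obtain it, first choose a sequence with the first and third properties and with last coordinates in $J$. Then move the last coordinate of the $l$th term, by less than $1/l$, to the midpoint of an unused gap.

For $1\le i\le q$, choose bumps $\chi_{il}$ on $\mathbb R^m$, supported in plateaus where $g=\gamma_i^l$, and with disjoint supports for fixed $i$. This can be done because each plateau contains infinitely many disjoint balls.

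Choose also bumps $\chi_{0l}(s,\hat t)$ on $\mathbb R\times\mathbb R^{m-1}$. We require $\chi_{0l}$ to be supported in the product of $]s_l-\delta_l,s_l+\delta_l[$ with a plateau where $g_0=\gamma_0^l$, and to equal $1$ at some point with $s=s_l$.

Write the points of $\mathbb R^n$ as $(y,\gamma,z,r)\in\mathbb R^{q-1}\times\mathbb R\times\mathbb R^2\times\mathbb R$. Let $v_1,\dots,v_q$ be affinely independent in $\mathbb R^{q-1}$. Define

$$a_i(t):=(v_i,g(t),0,0)+\sum_l\chi_{il}(t)\,\big(0,0,(\varepsilon_l+\eta_l)e(s_l),\varepsilon_l\big),\qquad1\le i\le q,$$

$$a_0(s,\hat t):=\Big(0,\ g_0(\hat t),\ \Big(1+\sum_l\eta_l\chi_{0l}(s,\hat t)\Big)e(s),\ 1\Big).$$

Here $0<\eta_l\le\varepsilon_l\le1$, the $\varepsilon_l$ tend to $0$ so fast that the series converge in $C^k$, and the $\eta_l$ are so small that

$$(\varepsilon_l+\eta_l)\cos\delta_l\le\varepsilon_l,\qquad(1+\eta_l)\cos\delta_l\le1.\tag{13}$$

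Let $K$ be the convex hull of the images of $[0,1]^m$ under $a_0,\dots,a_q$. It contains the points

$$p_{0l}:=\big(0,\gamma_0^l,(1+\eta_l)e(s_l),1\big),\qquad p_{il}:=\big(v_i,\gamma_i^l,(\varepsilon_l+\eta_l)e(s_l),\varepsilon_l\big),\quad1\le i\le q.$$

We claim that every point of the convex hull $\Delta_l$ of $p_{0l},\dots,p_{ql}$ is singular.

The linear function $N_l(y,\gamma,z,r):=e(s_l)'z-r$ equals $\eta_l$ at these $q+1$ points. The affine functions of $(y,\gamma,r)$ form a space of dimension $q+2$, so a nonzero one, $h_l$, vanishes at all of them. Let $\vartheta$ be so small that $|\vartheta h_l|\le\eta_l$ on $K$ and at the points $(v_i,\gamma_i^l,0,0)$. We check that

$$N_l+\vartheta h_l\le\eta_l\tag{14}$$

on the image of each $a_i$, $0\le i\le q$.

(a) Outside the support of $\chi_{il}$ we have $N_l\circ a_i\le0$. This is clear where all the bumps vanish. On the support of $\chi_{il^*}$, $l^*\neq l$, it follows from (13), because $\delta_{l^*}\le|s-s_l|\le1$ whenever $|s-s_{l^*}|\le\delta_{l^*}$.

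(b) On the support of $\chi_{il}$, with $i\ge1$, the value of $a_i$ is a convex combination of $p_{il}$ and $(v_i,\gamma_i^l,0,0)$. Both points satisfy (14).

(c) On the support of $\chi_{0l}$ we have $h_l\circ a_0=0$ and $N_l\circ a_0\le\eta_l$.

So (14) holds on $K$, with equality on $\Delta_l$. Since $h_l$ does not involve $z$, different values of $\vartheta$ give different hyperplanes. The claim is proved.

Passing to cluster points, the closure of the singular points contains the compact set

$$Z:=\Big\{\Big(\sum_{i=1}^q\lambda_iv_i,\ \sum_{i=0}^q\lambda_i\gamma_i,\ \lambda_0e(s),\ \lambda_0\Big)\ \Big|\ \lambda\in\Lambda,\ (\gamma_0,\dots,\gamma_q)\in\Gamma_0\times\Gamma^q,\ s\in J\Big\},$$

where $\Lambda$ is the unit simplex of $\mathbb R^{q+1}$. The set $\Gamma$ has at least two points and $J$ has at least three, so $Z$ affinely spans $\mathbb R^n$. Hence $K$ has interior points.

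The part of $Z$ with $r>0$ lies in the hypersurface $\{z=re(s),\ r>0,\ 0<s<1\}$, on which $(y,\gamma,r,s)$ are smooth coordinates. The map $\lambda\mapsto(y,r)$ is an affine bijection of $\Lambda$ onto a $q$-simplex in $\mathbb R^q$. By (12) and Theorem 2.5, for almost every $\lambda\in\Lambda$ the numbers $\sum_i\lambda_i\gamma_i$ fill a set of positive length. Since $J$ also has positive length, Fubini's theorem shows that $Z$ has positive $(n-1)$-dimensional measure.

Lemma 5.1 now gives the required system. In both cases $x^0=0$ is a Slater point. ∎

These coefficient maps are supported in coordinate patches, so Theorem 5.3 also holds for $T=[0,1]^m$. For an interval of indices and $n\ge5$, the exact order is $n-3$.

The theorem has a purely geometric form. The regularity of convex hulls of smoothly bounded sets is studied in [8]. In the following statement the generating map is arbitrary and need not be an immersion.

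**Corollary 5.3.1.** *Let $a:T\to\mathbb R^n$ be of class $C^k$, $k\ge2$, and suppose that the convex hull $K$ of $a(T)$ has interior points. If $k\ge\max\{m,(n-2)m-1\}$, then $\partial K$ is a $C^{1,1}$ hypersurface outside a closed set of $(n-1)$-dimensional measure zero. For every smaller $k\ge2$ this fails for some $a$.*

**Proof.** Translate $K$ so that $0$ is an interior point. Its gauge is $u\mapsto\max\{u'x\mid a(t)'x\le1,\ t\in T\}$. Near a stable objective, the gradient of the gauge is the optimal solution, which is nonzero and Lipschitz. By Theorem 4.3 the stable objectives form an open cone of full measure. The implicit function theorem gives the first assertion. The maps constructed in the proof of Theorem 5.3 give the second. ∎

Finally, "dense" cannot be replaced by "of full measure" in Theorem 4.4, whatever the smoothness.

**Example.** Let $K$ be the planar body in the first case of the proof of Theorem 5.3, generated by the arc $e([0,1])$ and the points $p_l$. Let $p$ be an interior point, and let $T$ be a circle.

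On one patch of $T$ impose the constraints

$$\theta(t)\big[(e(\sin^2t)-p)'x-1\big]\le0.$$

On a second patch impose

$$\sum_l\omega_l(t)\big[(p_l-p)'x-1\big]\le0.$$

Here the $\omega_l$ are nonzero, nonnegative smooth functions with disjoint supports in a fixed compact part of the patch, scaled so that the series converges in $C^\infty$. Put $f=0$ elsewhere.

This is a linear system of class $C^\infty$. Its coefficient vectors $(a(t),b(t))$, together with $(0,0,1)$, generate the convex cone over $(K-p)\times\{1\}$. That cone is closed, so the F–M qualification holds by [11, Theorem 2.4]. The feasible set is the polar of $K-p$, and we have seen that its unstable objectives have positive measure. By Theorem 4.3, the same feasible set has no linear representation of class $C^\infty$, on any compact manifold of indices, that satisfies Slater's qualification.
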